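# Residual-Range Partition: Exact Maximum Inner Product Search (MIPS) in Sublinear Smoothed Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** MIPS algorithms based on locality sensitive hashing (LSH) are approximate, and their guarantees deteriorate as the normalization factor grows. Norm-range partition reduces this factor. In this paper, we remove it by grouping the items according to their residuals from convex hulls of sampled items. For every dataset of $n$ items in dimension $d=O(\log n)$ with $n^{o(1)}$-bit coordinates, we obtain an index of linear size that always returns the exact answer. If an arbitrary query is perturbed by Gaussian noise of any fixed relative magnitude $\sigma>0$, the expected query time is $n^{1-\Omega(1)}$. For large $d/\ln n$, the saving in the exponent is $(2-o(1))\sigma^2\ln n/d$. For isotropic queries this matches, to first order, the best known saving on uniformly random unit vectors. Under the Strong Exponential Time Hypothesis (SETH), neither the noise nor the dependence on $d/\ln n$ can be dropped. For unperturbed queries in any dimension, we obtain an error proportional to the distance between the returned item and the optimal one, in place of the maximum norm.

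## 1 Introduction

In maximum inner product search (MIPS), a dataset $\mathcal S\subset\mathbb R^d$ of $n$ items is indexed in advance. On receiving a query $q\in\mathbb R^d$, we must return
$$p=\arg\max_{x\in\mathcal S}q^\top x ,$$
or more generally the $k$ items with the largest scores $q^\top x$. This is the retrieval step in embedding-based recommendation and in linear classification with many classes.

LSH based algorithms divide the items by the maximum norm and transform MIPS into a distance or angular search problem (Shrivastava and Li, 2014; Neyshabur and Srebro, 2015). Yan et al. (2018a,b) identified this normalization as a source of inefficiency. Their norm-range partition indexes items of similar norm together, which improves the underlying algorithms. Their work suggests a more basic question. Is a dataset with arbitrary norms and arbitrary geometry inherently harder to search than a dataset of random unit vectors?

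For worst-case queries it is: exact MIPS is SETH-hard even in dimension $2^{O(\log^*n)}$ (Chen, 2018). We show that this hardness disappears when the query contains a small constant proportion of noise, in the spirit of smoothed analysis (Spielman and Teng, 2004). The dataset itself is not perturbed.

Our technique, *residual-range partition*, builds an index of $O(nd)$ words that answers every query exactly. Let $d=\kappa\ln n$, and let Gaussian noise account for a fraction $\sigma^2$ of the expected squared norm of the query. The expected query time is polynomially sublinear for all fixed $\kappa$ and $\sigma$. As $\kappa/\sigma^2$ grows, it is at most
$$n^{\,1-(2-o(1))\sigma^2/\kappa}. \tag{1}$$
The norms of the items, the optimal score and the gaps between scores do not appear in this bound. To our knowledge, no earlier index of polynomial size achieved query time $n^{1-\Omega(1)}$ for exact MIPS on arbitrary data in logarithmic dimension, even for uniformly random queries. The same bound holds for exact Euclidean nearest neighbor search.

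The main difficulty is that many items may be nearly tied with the optimum, at a scale far below their norms. We prove that a noisy query has few near-ties among items that stand out from one another's convex hull. An item that does not stand out is a convex combination of sampled items plus a small residual. Its score can be bounded by searching for these two parts separately.

We derive two further results. For isotropic queries, exact MIPS on any dataset reduces to angular search at essentially the similarity found in a random dataset. For unperturbed queries in any dimension, we find in time $n^{1-\Omega(\gamma^2)}$ an item $\hat x$ with $q^\top(x-\hat x)\le\gamma\|q\|\,\|x-\hat x\|$ for all $x\in\mathcal S$.

**Notations**: $\|\cdot\|$ is the Euclidean norm. Inside expectations and probabilities, $g$ and $\xi$ are standard Gaussian vectors. The $k$-th largest score is $\mathrm{opt}_k(q)$, and
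$$\mathrm{Top}(q,t)=\{x\in\mathcal S:\ q^\top x\ge \mathrm{opt}_k(q)-t\}.$$
We work in the real RAM model with Gaussian sampling.

## 2 Existing MIPS Algorithms

We first fix the query model.

**Definition 1.** (Smoothed query) A query is $\sigma$-smoothed if $q=\bar q+\tau\xi$, where $\bar q\in\mathbb R^d$ and $\tau>0$ are arbitrary subject to
$$\sigma^2=\frac{\tau^2d}{\|\bar q\|^2+\tau^2d}.$$

For $\sigma=1$ the query is isotropic, meaning that its direction is uniform. For small $\sigma$ it typically lies at an angle of about $\sigma$ from an adversarial direction. The algorithm sees only $q$ and must answer for $q$.

**Definition 2.** (Spread) The spread $\Delta$ of a set of distinct items is the ratio of their largest to their smallest pairwise distance.

We assume that $d=n^{o(1)}$ and $\ln(2\Delta)=n^{o(1)}$. The second condition holds whenever the coordinates are fixed-point numbers with $n^{o(1)}$ bits. The spread will only determine the number of sub-datasets.

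### 2.1 LSH and Norm-range Partition

Let $M$ be the maximum norm, and suppose a unit query has an item of score $S$. The Cross-LSH algorithm of Yan et al. (2018b) finds an item of score $cS$ with query exponent
$$\rho\approx\frac{(M+cS)(M-S)}{(M+S)(M-cS)}.$$
This tends to 1 as $c\to1$ or $S/M\to0$. Norm-range partition replaces $M$ by the maximum norm of each sub-dataset, but does not avoid either limit. For example, adding one very long vector to all items changes no answer, yet makes all norms nearly equal and typically forces $c$ close to 1.

Andoni and Razenshteyn (2015) reduce worst-case datasets to essentially random ones, and Ahle (2017) gives filters without false negatives. Both results concern approximate search and need a gap between near and far items.

### 2.2 Random Datasets

If the items and the query are uniform on the unit sphere, the largest cosine is about $\sqrt{1-n^{-2/d}}\le\sqrt{2\ln n/d}$. With near-linear space, spherical filters find the best item with query exponent
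$$\rho=\frac{d}{2\ln n}\ln\big(2-n^{-2/d}\big)=1-\frac2\kappa+O(\kappa^{-2}),\qquad d=\kappa\ln n \tag{2}$$
(Becker et al., 2016; Laarhoven, 2015, Theorem 2). Spherical caps are the optimal data-independent filters for this distribution (Kirshanova and Laarhoven, 2021).

### 2.3 Exact Search

The classical near-linear-space structures in fixed dimension have query time about $n^{1-1/\lfloor d/2\rfloor}$ (Matoušek, 1992). The bounds for metric structures are exponential in an intrinsic dimension (Clarkson, 1999; Curtin et al., 2013). In dimension $O(\log n)$, polynomial savings are known for batches of Boolean queries (Alman and Williams, 2015), and for orthogonal range and partial match queries (Chan, 2017; Andoni et al., 2025). Abdullah et al. (2014) and Kannan et al. (2026) study Gaussian noise, but require data generated from a low-dimensional subspace. None of these results gives a polynomial saving in our setting.

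## 3 Exposed Sets

In this section, we bound the number of near-ties in a set whose items can each be made the winner by a small shift of the query. Fix a constant $0<\epsilon\le1/4$ and let $N=\lceil n^{1-\epsilon}\rceil$.

**Definition 3.** (Exposed set) A nonempty set $I\subseteq\mathcal S$ with $|I|\le N$ is $h$-exposed if there are vectors $(v_x)_{x\in I}$ such that

- $v_x^\top(x-z)>h$ for all distinct $x,z\in I$, and
- $\mathbb E\max_{x\in I}v_x^\top g\le1+\epsilon$.

We need the following Gaussian inequality.

**Lemma 1.** *Let $0<\beta\le1$, and let $(u_i)$ be at most $N$ vectors with $\mathbb E\max_i u_i^\top g\le2\beta\ln N$. Then*
$$W:=\mathbb E\exp\Big(\max_i\big(u_i^\top g-\tfrac12\|u_i\|^2\big)\Big)\le N^{1-(1-\beta)^2}.$$

The proof is in the supplementary material. The quantity $W$ is the Wills functional; see Mourtada (2023) for its role in coding. The classical bound $\ln W\le\mathbb E\max_iu_i^\top g$ (McMullen, 1991; Vitale, 1996) gives $W\le N^{2\beta}$, which is useful only for $\beta<1/2$. That would suffice for sublinear time, but the constant 2 in (1) needs $\beta$ close to 1.

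**Lemma 2.** *Let $I$ be $h$-exposed, let $q=\bar q+\xi$ with $\bar q$ arbitrary, and let $t=2\frac{1-\epsilon}{1+\epsilon}\ln N$. Then*
$$\mathbb E\,|I\cap\mathrm{Top}(q,th)|\le kN^{1-\epsilon^2}.$$

*Proof.* Let $T_x=\{\xi: x\in\mathrm{Top}(\bar q+\xi,th)\}$ and $u_x=tv_x$. If $\xi\in T_x$, at most $k-1$ items beat $x$ by more than $th$ under the query $\bar q+\xi$. Adding $u_x$ to the query improves the score of $x$ by more than $th$ relative to every other member of $I$. Hence, under $\bar q+\xi+u_x$, at most $k-1$ other members of $I$ score at least as much as $x$.

For any one query, at most $k$ members of $I$ have this last property. So every point of $\mathbb R^d$ lies in at most $k$ of the sets $T_x+u_x$. A change of variables gives
$$\sum_{x\in I}\mathbb P[\xi\in T_x]=\sum_{x\in I}\mathbb E\Big[\mathbf 1_{T_x+u_x}(g)\,e^{u_x^\top g-\|u_x\|^2/2}\Big]\le kW.$$
Since $\mathbb E\max_xu_x^\top g\le(1+\epsilon)t=2(1-\epsilon)\ln N$, Lemma 1 applies with $\beta=1-\epsilon$. ∎

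## 4 Residual-range Partition

We first describe the index and analyze its correctness and complexity. We then discuss faster index building and other kinds of queries.

### 4.1 The Residual-range Partition Technique

Rescale the dataset so that its smallest pairwise distance is 1, and set
$$\alpha=\epsilon^2/4,\qquad m=\lceil100\,Nd\ln n/\alpha\rceil,\qquad h_j=(1+\epsilon)^jn^{-3}.$$
Let $J$ be the first index with $h_J\ge\Delta$. Then $m=n^{1-\epsilon+o(1)}$ and $J=n^{o(1)}$.

The index has two kinds of buckets. Some are labeled by sampled items, called *pivots*, and the others by Gaussian vectors, called *directions*. A pivot or direction is *open* while its bucket is below capacity.

---

**Algorithm 1** Residual-range Partition: Index Building

Let $\mathcal S_0=\mathcal S$. For $j=0,\dots,J$, set $h=h_j$, $R=\mathcal S_j$ and $\mathcal S_{j+1}=\emptyset$, and perform the following *round* $\lfloor\log_2n\rfloor+1$ times or until $R$ is empty.

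1. Draw $m$ independent uniform pivots from $R$ and $m$ independent standard Gaussian directions. Give each a new bucket of capacity $\ell=\lceil(d+1)|R|/(\alpha m)\rceil$.
2. Process each $x\in R$ in turn. Let $Y$ be the convex hull of this round's open pivots, and $K$ the convex hull of $0$ and this round's open directions. If possible, write
$$x=y_x+h\,r_x,\qquad y_x\in Y,\quad r_x\in K, \tag{3}$$
using at most $d+1$ pivots and $d+1$ directions, and store $x$ in their buckets.
3. Let $U$ be the set of items of $R$ that were not stored. For each $x\in U$, find a vector $v_x$ such that
$$v_x^\top(x-y)>h\ \text{ for all open pivots }y,\qquad v_x^\top g\le1\ \text{ for all open directions }g. \tag{4}$$
Let $H_x=\{z\in\mathbb R^d: v_x^\top(x-z)\le h\}$.
4. Call $z\in U$ *crowded* if $z\in H_x$ for more than $|R|/N$ items $x\in U$. Add the uncrowded items of $U$ to $\mathcal S_{j+1}$, and replace $R$ by the set of crowded items.

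Finally, put all items that were never stored in an overflow list.

---

The sparse representation in Step 2 exists by Carathéodory's theorem. A round makes at most $(d+1)|R|$ insertions into buckets of each kind. Therefore *at most $\alpha m$ pivots and at most $\alpha m$ directions cease to be open*.

To see that Step 3 is possible, note that $Y$ and $K$ only shrink during a round. So each $x\in U$ lies outside the final set $Y+hK$. Strict separation gives a vector $v$ and a number $a>\max_{g\in K}v^\top g\ge0$ with $v^\top x>\max_{y\in Y}v^\top y+ha$. We take $v_x=v/a$.

The items stored at scale $h_j$ form the $j$-th sub-dataset. Splitting an item into a coarse part and a residual is familiar from inverted files (Jégou et al., 2011), and the directions act as spherical filters. The exact identity (3) lets us certify that unprobed items cannot win. As in Yan et al. (2018b), buckets from all sub-datasets are probed in one common order.

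---

**Algorithm 2** Residual-range Partition: Query Processing

For $T=1,2,4,\dots$, perform the following *pass* until one is completed.

1. Let $\theta\ge0$ be the smallest threshold for which the direction buckets with $q^\top g>\theta$ hold at most $T$ entries in total.
2. Probe these buckets and the overflow list.
3. Give a pivot $y$ of scale $h$ the *priority* $q^\top y+\theta h$. Probe the pivot buckets in decreasing order of priority. Stop when none remains, or when the next priority is below the $k$-th best score among the distinct items seen.
4. Abandon the pass if Step 3 needs more than $T$ entries. Otherwise return the best $k$ items seen.

---

**Theorem 1.** *For every outcome of Algorithm 1 and every query, Algorithm 2 returns an exact top-$k$ answer. For any $\theta\ge0$, Step 3 run to completion probes exactly the pivot buckets of priority at least $\mathrm{opt}_k(q)$.*

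*Proof.* Consider a stored item $x$ with $q^\top x\ge\mathrm{opt}_k(q)$. If $q^\top r_x>\theta$, some direction in the representation of $r_x$ has $q^\top g>\theta$, so Step 2 sees $x$. Otherwise (3) gives $q^\top y_x+\theta h\ge\mathrm{opt}_k(q)$, so $x$ lies in a pivot bucket of priority at least $\mathrm{opt}_k(q)$.

The $k$-th best score seen never exceeds $\mathrm{opt}_k(q)$, so Step 3 probes all such buckets. It has then seen every item of score at least $\mathrm{opt}_k(q)$, and it stops. ∎

We now analyze the complexity. Call a sample of $m$ points from a distribution $\nu$ *good* if its empirical distribution $\hat\nu$ satisfies
$$\nu(A)\le2\hat\nu(A)+\frac{\alpha l}{N}\qquad\text{and}\qquad\hat\nu(A)\le2\nu(A)+\frac{\alpha l}{N} \tag{5}$$
for $l\in\{1,N\}$ and every union $A$ of at most $l$ open or closed halfspaces.

**Lemma 3.** *For large $n$, with probability at least $1-1/n$, the pivots and the directions are good samples in every round.*

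This is a standard VC bound, which we check in the supplementary material. From now on we assume that all samples are good. The next lemma shows that the items passed to the next scale can be split into exposed sets.

**Lemma 4.** *The overflow list is empty. For $1\le j\le J$, the set $\mathcal S_j$ is a union of at most $8n/N$ sets that are $h_{j-1}$-exposed.*

*Proof.* Fix a round. A union of at most $N$ halfspaces that contains no open pivot has empirical measure at most $\alpha$. By (5), it contains at most $3\alpha|R|$ items of $R$. Likewise, such a union that contains no open direction has Gaussian measure at most $3\alpha$.

*The vectors $v_x$ have small width.* Let $I\subseteq U$ with $1\le|I|\le N$, and put $f(g)=\max_{x\in I}v_x^\top g$. By (4), the set $\{f>1\}$ contains no open direction, so $\mathbb P[f>1]\le3\alpha\le3/64$. A standard normal variable exceeds 1 with probability more than $0.15$, so $\|v_x\|\le1$ for every $x\in U$. Thus $f$ is 1-Lipschitz, and $\mathrm{Var}f\le1$ by the Gaussian Poincaré inequality.

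If $\mathbb Ef=1+b$ with $b>0$, Cantelli's inequality gives
$$1-3\alpha\le\mathbb P[f\le1]\le\frac1{1+b^2}.$$
Hence $b^2\le4\alpha=\epsilon^2$. In all cases $\mathbb Ef\le1+\epsilon$.

*Few items are crowded.* Draw $N$ independent uniform items $x$ from $U$. Each crowded item lies in one of their halfspaces $H_x$ with probability at least $1-(1-1/N)^N\ge1/2$. So some union of $N$ such halfspaces contains at least half of the crowded items. By (4), it contains no open pivot. There are therefore at most $6\alpha|R|\le|R|/2$ crowded items.

It follows that $R$ becomes empty within the allowed rounds. At scale $h_J\ge\Delta$ the set $U$ is empty, because (4) cannot hold with $\|v_x\|\le1$. So every item is stored.

*The uncrowded items split into exposed sets.* Suppose there is an uncrowded item $z$. Since $z\in H_z$, we have $|R|\ge N$. Join two uncrowded items $x\neq z$ by an edge if $z\in H_x$ or $x\in H_z$. Any $p$ of these items span at most $p|R|/N$ edges, so every subgraph has a vertex of degree at most $2|R|/N$. The graph can therefore be colored with at most $2|R|/N+1$ colors.

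Cutting the color classes into pieces of size at most $N$ gives at most $3|R|/N+1\le4|R|/N$ pieces. Within a piece, $v_x^\top(x-z)>h$ for all $x\ne z$, and the width bound above applies. So each piece is $h$-exposed. Finally, the sizes $|R|$ sum to at most $2n$ over the rounds of one scale. ∎

Define
$$\theta^\star=\frac{2(1-\epsilon)}{(1+\epsilon)^2}\ln N,\qquad\text{so that}\qquad2(1-\epsilon)^4\ln n\le\theta^\star\le2\ln n .$$

**Lemma 5.** *For every $\bar q$ and $0\le j\le J$, the query $q=\bar q+\xi$ satisfies*
$$\mathbb E\,|\mathcal S_j\cap\mathrm{Top}(q,\theta^\star h_j)|\le8k\,n^{1-\epsilon^2/2}.$$

*Proof.* For $j\ge1$ we have $\theta^\star h_j=th_{j-1}$, with $t$ as in Lemma 2. Lemmas 2 and 4 give the bound $8knN^{-\epsilon^2}\le8kn^{1-\epsilon^2/2}$.

For $j=0$, the count is at most $k$ plus the number of pairs of items whose scores differ by at most $\theta^\star h_0$. Each score difference is Gaussian with variance at least 1. So the expected number of such pairs is at most $n^2\theta^\star h_0\le1$. ∎

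**Theorem 2.** *Fix $0<\epsilon\le1/4$. Algorithm 1 builds an index of $O(nd)$ words in expected time $n^{2+o(1)}e^{O(\sqrt{d\log d})}$, which is $n^{2+o(1)}$ for $d=O(\log n)$. With probability at least $1-1/n$, the following holds simultaneously for all $k$, $\bar q$ and $\tau$. The expected time of Algorithm 2 on the $\sigma$-smoothed query $\bar q+\tau\xi$ is at most*
$$k\,n^{1-\eta+o(1)},\qquad\eta=\min\Big\{\frac{\epsilon^2}2,\ \ 2(1-\epsilon)^{10}\,\frac{\sigma^2\ln n}{d}\Big\}.$$

*Proof.* There are $n^{o(1)}$ rounds, hence $n^{1-\epsilon+o(1)}$ buckets. Each item is referenced by at most $2(d+1)$ buckets, which gives the space bound.

For each item, Steps 2 and 3 of Algorithm 1 solve the linear program
$$\max\ v^\top x-a\quad\text{subject to}\quad v^\top y\le a,\ \ v^\top g\le1\quad\text{for all open }y\text{ and }g.$$
If its value is at most $h$, a basic dual solution gives (3). Otherwise a primal solution gives (4). Each program takes expected time $O(d^2m)+e^{O(\sqrt{d\log d})}$ (Matoušek et al., 1996). Step 4 takes time $O(n^2d)$ per round. This gives the building time.

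Rescaling $q$ by a positive factor does not change which buckets Algorithm 2 probes, so assume $\tau=1$. Let $D(q,\theta)$ be the total size of the direction buckets with $q^\top g>\theta$. Let $V(q,\theta)$ be the total size of the pivot buckets of priority at least $\mathrm{opt}_k(q)$. Note that $V$ is nondecreasing in $\theta$.

Once $T\ge D(q,\theta^\star)+V(q,\theta^\star)$, the pass uses a threshold $\theta\le\theta^\star$ and is completed, by Theorem 1. Including the evaluation and sorting of the bucket labels, the query time is therefore at most
$$n^{o(1)}\big(n^{1-\epsilon}+D(q,\theta^\star)+V(q,\theta^\star)\big). \tag{6}$$

Consider one round, one kind of bucket, and a halfspace $H$. By (5) with $l=1$, the buckets whose labels lie in $H$ have total size at most
$$\ell m\,\hat\nu(H)\le\frac{(d+1)|R|}{\alpha}\Big(2\nu(H)+\frac\alpha N\Big)+m\le n^{o(1)}\big(|R|\,\nu(H)+n^{1-\epsilon}\big).$$

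For pivots of scale $h_j$, take $H=\{z:q^\top z\ge\mathrm{opt}_k(q)-\theta^\star h_j\}$. Then $|R|\,\nu(H)\le|\mathcal S_j\cap\mathrm{Top}(q,\theta^\star h_j)|$. Summing over the rounds and applying Lemma 5 gives
$$\mathbb E\,V(q,\theta^\star)\le k\,n^{1-\epsilon^2/2+o(1)}. \tag{7}$$

For directions, take $H=\{g:q^\top g>\theta^\star\}$. The Gaussian tail bound gives, for every $q\neq0$,
$$D(q,\theta^\star)\le n^{o(1)}\Big(n\,e^{-(\theta^\star)^2/(2\|q\|^2)}+n^{1-\epsilon}\Big). \tag{8}$$
Let $\Lambda^2=\max\{d/\sigma^2,\ln n\}$, which is at least $\mathbb E\|q\|^2$. By Gaussian concentration, $\|q\|\le(1+\epsilon)\Lambda$ except with probability $e^{-\epsilon^2\Lambda^2/2}\le n^{-\epsilon^2/2}$. When this holds,
$$\frac{(\theta^\star)^2}{2\|q\|^2}\ge\frac{2(1-\epsilon)^{10}\ln^2n}{\Lambda^2}\ge\eta\ln n,$$
where the case $\Lambda^2=\ln n$ uses $2(1-\epsilon)^{10}\ge\epsilon^2/2$. Hence $\mathbb E\,D(q,\theta^\star)\le n^{1-\eta+o(1)}$. Substituting this and (7) into (6) completes the proof. ∎

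For $d=\kappa\ln n$, the choice $\epsilon=\min\{1/4,\,2\sigma/\sqrt\kappa\}$ gives (1). At $\sigma=1$, this agrees to first order with the exponent (2), although (2) is for a random dataset and allows errors. Correctness never depends on the noise: an unperturbed query is still answered exactly, in time at most $n^{1+o(1)}$.

### 4.2 Practical Considerations

**Faster index building.** Let $d=O(\log n)$ and fix $0<\delta<1$. Split $\mathcal S$ arbitrarily into parts of $n^\delta$ items and index them separately. Replace the constant 100 in $m$ by $100/\delta$, so that the union bound in Lemma 3 covers all parts. The building time becomes $n^{1+\delta+o(1)}$, the space remains $O(nd)$, and the expected query time is $k\,n^{1-\delta^2\eta+o(1)}$.

**Other query distributions.** Theorem 2 holds for all centers at once, so it covers any mixture of smoothed queries with noise level at least $\sigma$. The mixture need not be known. The proof also allows any query density that is at most $n^{\epsilon^2/4}$ times a $\sigma$-smoothed density, with $\epsilon^2/4$ replacing $\epsilon^2/2$ in $\eta$. Indeed, (8) holds pointwise, so only (7) and the tail bound on $\|q\|$ are affected.

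**Nearest neighbor search.** The item nearest to $q$ maximizes the inner product of $(q,1)$ with $(x,-\|x\|^2/2)$. The last coordinate of this query carries no noise, but the supplementary material shows that this costs only a factor $n^{o(1)}$. So Theorem 2 also holds for exact Euclidean $k$-nearest neighbor search, with $\tau$ taken as the unit of length.

## 5 Further Results

We first show that for isotropic queries, the direction buckets can be replaced by any algorithm for angular search.

**Theorem 3.** *Let $d\ge2\ln n$ and $s=(1-\epsilon)^5\sqrt{2\ln n/d}$. Within the building time, space and success probability of Theorem 2, one can compute an index and a unit vector $P(x)$ for each item with the following property. For a uniform unit query $q$, given the list*
$$L(q)=\{x\in\mathcal S:\ q^\top P(x)\ge s\}$$
*and its scores, the exact top-$k$ answer is found in expected additional time $k\,n^{1-\epsilon^2/2+o(1)}$ beyond reading the list.*

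*Proof.* Run Algorithm 1 without directions, taking for $K$ the centered ball of radius $r=\sqrt{2\ln N}$. Steps 2 and 3 become computations of the distance to a polytope, which fit the same time bound (Gärtner, 1995). Separation now gives $\|v_x\|\le1/r\le1$. So any $N$ of these vectors satisfy $\mathbb E\max_xv_x^\top g\le\sqrt{2\ln N}/r=1$. These were the only facts derived from the directions in Lemma 4. Lemmas 4 and 5 and the bound (7) therefore still hold.

Put $P(x)=r_x/\|r_x\|$, or any unit vector if $r_x=0$. Every $x\notin L(q)$ has $q^\top r_x\le sr$. By the proof of Theorem 1, reading $L(q)$ and then running Step 3 of Algorithm 2 with $\theta=sr$ gives the exact answer.

Write $q=\xi/\|\xi\|$. The number of pivot entries probed is $V(\xi,sr\|\xi\|)$. Except with probability $n^{-\epsilon^2/2}$, we have $\|\xi\|\le(1+\epsilon)\sqrt d$, and then
$$sr\|\xi\|\le2(1-\epsilon)^4\sqrt{\ln n\ln N}\le2(1-\epsilon)^3\ln N\le\theta^\star .$$
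The claim follows from (7) and the trivial bound $V\le(d+1)n$. ∎

Suppose $L(q)$ is retrieved by a data-independent, rotation-invariant scheme, such as cross-polytope LSH or spherical filters. The angle between $q$ and a fixed $P(x)$ is distributed as the angle between two random vectors. So the expected number of candidates is *exactly* the number on a uniformly random dataset. The target cosine $s$ is at least $(1-\epsilon)^5$ times the one needed on that dataset. In this sense, the space-time trade-off for random unit vectors transfers to every dataset, up to the additive term in Theorem 3.

Next we consider unperturbed queries in arbitrary dimension.

**Theorem 4.** *Fix $0<\gamma<1$, and let $\mathcal S\subset\mathbb R^{d_0}$ have $\ln(2\Delta)=n^{o(1)}$, with $d_0$ arbitrary. There is a randomized index of $O((n+d_0)\gamma^{-2}\log n)$ words with expected query time $O(d_0\gamma^{-2}\log n)+n^{1-\Omega(\gamma^2)}$. For each query $q$, with probability $1-O(1/n)$, it returns an item $\hat x$ such that*
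$$q^\top(x-\hat x)\le\gamma\,\|q\|\,\|x-\hat x\|\qquad\text{for all }x\in\mathcal S.$$

*Proof.* Assume $\|q\|=1$. Let $d=\lceil C\gamma^{-2}\ln n\rceil$ for a large constant $C$, and let $A\in\mathbb R^{d\times d_0}$ have independent $\mathcal N(0,1/d)$ entries. The Johnson–Lindenstrauss lemma shows that, with probability $1-O(1/n)$, the map $A$ preserves pairwise distances within a factor 2, $\|Aq\|\le2$, and
$$|(Aq)^\top A(x-z)-q^\top(x-z)|\le\tfrac\gamma2\|x-z\|\qquad\text{for all }x,z\in\mathcal S.$$

Index $A\mathcal S$ with $\epsilon=1/4$, redrawing $A$ if the distances are not preserved. Answer the query $q'=Aq+\|Aq\|\,\xi/\sqrt d$ exactly. It is smoothed with $\sigma^2=1/2$, so Theorem 2 gives the time bound.

With probability $1-O(1/n)$, the added noise changes every score difference $(Aq)^\top A(x-z)$ by at most $12\sqrt{\ln n/d}\,\|x-z\|\le\frac\gamma2\|x-z\|$. The answer satisfies $q'^\top A(x-\hat x)\le0$ for all $x$. Adding the two errors proves the claim. ∎

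Thus the normalization factor is replaced by the distance between the optimal item and the returned one. This guarantee is unchanged by translating the dataset.

Finally, we consider the limits of Theorem 2. Without noise, an index with polynomial building time and query time $n^{1-\Omega(1)}$ would contradict SETH. This follows from Chen (2018, Theorem 1.14), which shows that exact batch MIPS needs time $n^{2-o(1)}$ in dimension $2^{O(\log^*n)}$ with $O(\log n)$-bit entries, by splitting the dataset as in the proof below. With noise, the saving must still vanish as $d/\ln n$ grows.

**Theorem 5.** *Assume SETH for randomized algorithms, and fix $\eta>0$, $C\ge1$ and $0<\sigma<1$. There is a constant $\kappa$ such that no index for dimension $d=\lceil\kappa\ln n\rceil$ with building time $O(n^C)$ answers all $\sigma$-smoothed queries exactly in expected time $O(n^{1-\eta})$.*

*Proof.* Fix $0<\delta<\min\{1/2,\eta/(2C)\}$. By Rubinstein (2018, Theorem 4.1 and its proof), there are constants $a,b>0$ for which the following problem needs time $\Omega(n_0^{2-\delta})$. Given two sets of $n_0$ vectors in $\{\pm1\}^{d_0}$ with $d_0\le a\ln n_0$, estimate the largest inner product between the sets within $b\ln n_0$.

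Pad the vectors with zeros to dimension $d$. Split the first set into parts of $n=n_0^{1/(2C)}$ items and index every part, in total time $O(n_0^{3/2})$. Query every part with every vector of the second set, after adding noise with $\tau^2=\sigma^2d_0/((1-\sigma^2)d)$. These queries are $\sigma$-smoothed, and take total expected time $O(n_0^{2-\eta/(2C)})$.

With probability $1-o(1)$, the noise changes every score by at most $3\tau\sqrt{d_0\ln n_0}=O(\ln n_0/\sqrt\kappa)$. For large $\kappa$ this is below $b\ln n_0$, a contradiction. ∎

## 6 Conclusion

We showed that partitioning by residuals from convex hulls removes the normalization factor from the complexity of MIPS. In logarithmic dimension, the resulting linear-size index is always exact and has polynomially sublinear smoothed query time. For isotropic queries, it attains to first order the exponent known for random unit vectors. We do not know whether the quadratic dependence on $\sigma$ is optimal, or whether the logarithmic dependence on the spread can be removed. The results are asymptotic, and we have not evaluated the index experimentally.

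# Supplementary Material

## A Proof of Lemma 1

We use the stochastic control representation of Boué and Dupuis (1998) and Borell (2000). For a related connection between Gaussian width and estimation in Gaussian noise, see Zadik (2026).

Let $f(z)=\max_i(u_i^\top z-\frac12\|u_i\|^2)$, let $B$ be a standard Brownian motion, and put $F(t,z)=\ln\mathbb E\,e^{f(z+B_{1-t})}$. Since $f$ is Lipschitz, $F$ is continuous for $t\le1$. For $t<1$ it is smooth, has bounded gradient in $z$, and satisfies
$$\partial_tF+\tfrac12\mathrm{tr}\,\nabla^2F+\tfrac12\|\nabla F\|^2=0.$$
Let $Z_0=0$ and $dZ_t=b_t\,dt+dB_t$, where $b_t=\nabla F(t,Z_t)$. Itô's formula gives
$$\ln W=F(0,0)=\mathbb E\Big[f(Z_1)-\frac12\int_0^1\|b_t\|^2dt\Big].$$

Let $i^\star$ be the first index attaining the maximum in $f(Z_1)$. Substituting $Z_1=B_1+\int_0^1b_t\,dt$ and completing the square yields
$$\ln W=a-\frac c2,\qquad a=\mathbb E\,u_{i^\star}^\top B_1,\qquad c=\mathbb E\int_0^1\|u_{i^\star}-b_t\|^2dt .$$
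By hypothesis, $a\le2\beta\ln N$.

To bound $c$ from below, define for each fixed $i$
$$X_i=\frac1\beta\Big(u_i^\top B_1-\int_0^1b_t^\top dB_t\Big)-\frac1{2\beta^2}\int_0^1\|u_i-b_t\|^2dt .$$
The process $(u_i-b_t)/\beta$ is bounded and adapted, so $\mathbb E\,e^{X_i}=1$. By Jensen's inequality,
$$\mathbb E\,X_{i^\star}\le\ln\mathbb E\sum_ie^{X_i}\le\ln N.$$
The stochastic integral does not depend on $i$ and has mean zero. So this inequality reads $a/\beta-c/(2\beta^2)\le\ln N$, that is, $c/2\ge\beta a-\beta^2\ln N$. Therefore
$$\ln W\le(1-\beta)a+\beta^2\ln N\le(2\beta-\beta^2)\ln N.\qquad∎$$

## B Proof of Lemma 3

We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts at most $G$ different subsets out of any $2m$ points. Then, except with probability $8Ge^{-mt/4}$, every set $A$ in the class satisfies
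$$\nu(A)-\hat\nu(A)\le\sqrt{t\,\nu(A)}\qquad\text{and}\qquad\hat\nu(A)-\nu(A)\le\sqrt{t\,\hat\nu(A)}.$$
Since $\sqrt{ta}\le(t+a)/2$, these inequalities imply (5) when $t=\alpha l/N$.

Halfspaces have VC dimension $d+1$, so unions of at most $l$ halfspaces have $G\le(2m+1)^{l(d+1)}$. For large $n$ we have $m\le n$, and hence $G\le(3n)^{2ld}$. Also $mt/4\ge25\,ld\ln n$. Conditionally on the earlier rounds, each sample therefore fails to be good with probability at most $n^{-3}$. A union bound over the $n^{o(1)}$ rounds completes the proof. ∎

## C Nearest neighbor search

Let $q=\bar q+\xi$ and $\Lambda^2=\|\bar q\|^2+d=d/\sigma^2$. Index the lifted items $(x,-\|x\|^2/2)$. We require the spread condition for the lifted set, which again holds for $n^{o(1)}$-bit coordinates. We may assume $\Lambda^2\le\ln^2n$, since otherwise the claimed time is $n^{1+o(1)}$.

Consider the smoothed query $(q',Z)\sim\mathcal N((\bar q,1),I_{d+1})$. When $Z>0$, Algorithm 2 takes the same time on $(q',Z)$ as on $(q'/Z,1)$. The event $1-1/(2\Lambda^2)\le Z\le1$ has probability $\Omega(\Lambda^{-2})$. Given $Z=z$ in this interval, the ratio of the density of $q'/z$ to that of $q$ at any point $w$ is
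$$z^d\exp\Big(\frac{1-z^2}2\|w\|^2-(1-z)\,w^\top\bar q\Big)\ \ge\ z^d\exp\Big(-\frac{(1-z)\|\bar q\|^2}{2(1+z)}\Big)\ \ge\ \frac12e^{-1/4}.$$

So the expected time on $(q,1)$ is at most $O(\Lambda^2)=n^{o(1)}$ times the expected time on $(q',Z)$. The latter query has expected squared norm $\Lambda^2+2$, which changes $\eta$ in Theorem 2 by only $o(1)$. ∎
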